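# How Old May Alignment Data Be? Tight Rates for Federated Split Learning with Aligned Auxiliary Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In FSL-SAGE (Nair et al., 2025), each client replaces the server's cut-layer gradients by the predictions of a small auxiliary model. The server refits this model on all activations that the client has ever uploaded. The published $\mathcal O(1/\sqrt T)$ rate treats these activations as a sample from the current distribution, although earlier client models produced them. We determine what their age costs.

Suppose that the auxiliary class can always represent the current gradients exactly. We show that the worst-case stationarity gap after $T$ rounds is still $\Theta(1/\log T)$ under the best bounded step sizes, and is $\Omega(1)$ under the published ones. These lower bounds hold for *every* bounded, Lipschitz, learnable class that contains the linear losses. A class that approximates the server to within $\delta$ everywhere has worst-case gap $\Theta(\delta/\sqrt{\log T})$, which can far exceed its approximation error $\delta^2$.

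The governing quantity is the number of times that the alignment set renews half of its weight. Aligning every $\sqrt T$ rounds and then emptying the set gives the $\mathcal O(1/\sqrt T)$ rate with an order-optimal number of alignments.

## 1. Introduction

**1) Background and Motivation:** Federated split learning (FSL) keeps the first layers of a network on the clients and the rest on a server (Thapa et al., 2022). Returning a gradient for every mini-batch is costly, so FSL-SAGE (Nair et al., 2025) gives each client an auxiliary model that predicts this gradient. The server stores the uploaded activations. Periodically it relabels them with its current gradients and refits the auxiliary model by least squares. This step is called *alignment*.

Nair et al. bound the squared gradient norm by $\mathcal O(1/\sqrt T)$ plus the average of $\varepsilon_\star^t$, the error of the best auxiliary model on the *current* activations. Their analysis lets the alignment set grow forever and uses its size to control the estimation error. Discarding entries is mentioned only as a way to limit storage.

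A small model, however, may imitate a large server on the current activations without being able to do so on all past ones at once. Least squares then trades present accuracy for past accuracy, and the client moves according to the result. We therefore ask:

> *How does the convergence of FSL-SAGE depend on which alignment data the server keeps, and can a better auxiliary architecture make old data harmless?*

**2) Technical Challenges:** The stored activations are neither independent nor identically distributed, and their labels come from a server that was trained on them. An upper bound must also close a feedback loop: movement makes the data stale, and stale data cause movement.

For a lower bound, defeating one architecture says little about the next. We need to control the least-squares solution over an arbitrary nonconvex class, while keeping $\varepsilon_\star^t$ exactly zero.

**3) Main Contributions:**

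- We introduce the number $N$ of *generations* of a retention rule. We prove a bound of $\mathcal O(1/N)$ plus approximation and sampling terms, without assuming that the aligned model generalizes along the run (Theorem 1).
- We prove an $\Omega(1/N)$ lower bound for every learnable class that contains the linear losses (Theorem 2). The key step shows that, on suitable data, every such class merely averages the stored gradients.
- We show that FSL-SAGE with its published step sizes can fail to converge on a convex objective with $\varepsilon_\star^t\equiv0$, again for every such class (Theorem 3).
- We find the tight worst-case rate for classes that approximate the server everywhere (Theorem 4).

The table summarizes the resulting stationarity gaps.

| Auxiliary class | Keep all data | Reset every $\sqrt T$ rounds |
|---|---|---|
| Exact on the current activations | $\Theta(1/\log T)$ | $\Theta(1/\sqrt T)$ |
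| Within $\delta$ of the server everywhere (range in Theorem 4) | $\Theta(\delta/\sqrt{\log T})$ | $\mathcal O(\delta^2+1/\sqrt T)$ |

## 2. Related Work

**1) Auxiliary Models:** Han et al. (2021) and Mu & Shen (2023) train clients through local losses. Learned gradient predictors go back to Jaderberg et al. (2017) and Czarnecki et al. (2017). The closest work to ours is Nair et al. (2025). Bae & Ahn (2026) correct the staleness of returned gradients within one round, without an auxiliary model. None of these works analyzes the age of an alignment set.

**2) Training on Aggregated Data:** DAgger (Ross et al., 2011) also refits a model on all past data. Under strong convexity, Cheng & Boots (2018) give a tight polynomial last-iterate rate for value aggregation and an example in which it diverges. They also distinguish accuracy on one iterate's distribution from accuracy on the whole history, and their example already shows the pull toward past iterates that we exploit. Khorsandi et al. (2025) study retraining on mixtures of past distributions with strongly convex losses. In both papers the fitted model is itself the iterate. Here it supplies gradients for a separate objective and ranges over an arbitrary class.

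**3) Long Memory and Distribution Shift:** Averaging all past gradients is known to give weakly damped dynamics (Cabot et al., 2009; Orvieto et al., 2019). Zheng et al. (2021) bound the bias that replay causes in policy gradient methods. Sliding windows are the classical remedy for external drift (Helmbold & Long, 1994), and our reset rule is one of these. Amortila et al. (2024) show that least squares amplifies misspecification under covariate shift. Theorem 4 measures this effect when the algorithm generates the shift itself.

## 3. FSL-SAGE with a Retention Rule

**1) System Setting:** Client $i\in[m]$ draws examples $(\xi,y)\sim D_i$. The client weights $x$ produce an activation $z(x;\xi)\in\mathbb R^k$ with Jacobian $J(x;\xi)$. The server weights $w$ produce a loss $h(w;z,y)$ with cut-layer gradient $g=\nabla_z h$. With $X=(x,w)$, the objective is

$$f(X)=\frac1m\sum_{i=1}^m\mathbb E_{D_i}\,h(w;z(x;\xi),y),\qquad f(X^0)-\inf f\le\Delta .$$

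We identify an auxiliary model with the gradient $a(z,y)\in\mathbb R^k$ that it predicts, and write $\mathcal A$ for the class. Linear auxiliary losses correspond to constant $a$. Following Nair et al., set

$$\mathcal L_i(a;X)=\mathbb E_{D_i}\|a(z(x;\xi),y)-g(w;z(x;\xi),y)\|^2,\qquad \varepsilon_\star^t=\frac1m\sum_i\inf_{a\in\mathcal A}\mathcal L_i(a;X^t).$$

**2) The Algorithm:** A *retention rule* fixes in advance a set of alignment rounds, including round 1. For each alignment round $t$, it also fixes a probability vector $\pi_t$ on $\{0,\dots,t-1\}$. In other rounds, $\pi_t=\pi_{t-1}$. Round $t=0,\dots,T$ has four steps.

1. If $t$ is an alignment round, the server sends client $i$ a minimizer $a_i\in\mathcal A$ of
$$\hat{\mathcal L}_i(a)=\sum_{s<t}\pi_t(s)\operatorname*{mean}_{(z,y)\text{ sent by }i\text{ in round }s}\|a(z,y)-g(w^t;z,y)\|^2.\tag{1}$$
2. Starting from $x^t$, each client takes $K$ steps $x\leftarrow x-(\alpha_t/K)\operatorname{mean}J^\top a_i(z,y)$ on fresh i.i.d. batches of size $B$. At $Q\ge1$ prescribed steps it uploads the batch's pairs $(z,y)$.
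3. The server takes a gradient step of size $\beta_t/(mQ)$ on each uploaded batch, in any order.
4. The client weights are averaged.

Round 0 only collects data, so $\alpha_0=\beta_0=0$. We call the vectors $g(w^t;z,y)$ in (1) the *targets*.

FSL-SAGE uses the **keep-all** rule: it aligns every $l$ rounds with $\pi_t$ uniform. Lazy FSL-SAGE also stops aligning after round $T'$. The **reset** rule aligns every $l$ rounds with $\pi_t$ uniform on the rounds since the previous alignment.

**3) Generations:** Let $\Pi(t,s)=\sum_{r<s}\pi_t(r)$ be the weight on data older than round $s$. Define

$$t_0=0,\qquad t_1=1,\qquad t_{j+1}=\min\{t>t_j:\Pi(t,t_j)\le 1/2\}\quad(j\ge1).$$

*Generation $j$* consists of the rounds $t\le T$ with $t_j\le t<t_{j+1}$, and $n_j$ is its length. Let $N$ be the index of the last generation. A generation thus ends once the data collected during it carry half of the alignment weight. Keep-all has $N\le1+\log_2T$, and reset has $N=\lceil T/l\rceil$.

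## 4. Theoretical Convergence Analysis

**Assumption 1 (Regularity).** For some $L\ge1$, each of the following maps is bounded by $L$ in norm and is $L$-Lipschitz, for all $\xi$ and $y$:

- (a) $x\mapsto J(x;\xi)$;
- (b) $(w,z)\mapsto\nabla h(w;z,y)$;
- (c) $z\mapsto a(z,y)$, for every $a\in\mathcal A$.

**Assumption 2 (Learnability).** There is a function $U(n)\to0$ with the following property. For every law $P$ of triples $(z,y,g)$ with $\|g\|\le L$, the empirical law $P_n$ of $n$ i.i.d. draws satisfies

$$\mathbb E\sup_{a\in\mathcal A}\big(\|a-g\|_{L^2(P)}-\|a-g\|_{L^2(P_n)}\big)^2\le U(n)^2 .$$

**Assumption 3 (Older Data Are Forgotten First).** For $1\le r\le s\le t$, we have $\Pi(t,r)\le\Pi(t,s)\,\Pi(s,r)$.

Assumption 1 implies the smoothness, variance and Lipschitz-client conditions of Nair et al. Assumption 2 concerns only the class and i.i.d. data. When $U(n)^2\le p/n$, it implies their in-expectation learnability with sample complexity $\mathcal O(1/\epsilon^2)$. Finite classes have $p=\mathcal O(L^2\log(2|\mathcal A|))$, and loss classes of finite pseudo-dimension have $U(n)^2=\mathcal O(\log n/n)$ (Haussler, 1992). Assumption 3 covers keep-all, reset, sliding windows and discounting, under any alignment schedule (Lemma 4).

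### 4.1 General Finite-Time Convergence Rate

Let $\pi_t[j]$ be the total weight that $\pi_t$ gives to generation $j$. Define the effective sample sizes and the sampling error by

$$n_{t,j}=QB\left\lfloor\frac{\pi_t[j]}{\max_{s\text{ in generation }j}\pi_t(s)}\right\rfloor,\qquad \mathcal U_t=\sum_{j:\,\pi_t[j]>0}\pi_t[j]\,U(n_{t,j})^2 .$$

**Theorem 1 (Convergence under a Retention Rule).** Let Assumptions 1–3 hold, and let each alignment minimize (1) up to an additive error $\zeta\ge0$. There are $\gamma,C>0$, depending only on $L$, for which the following holds.

Fix a nonempty set $\mathcal J\subseteq\{1,\dots,N\}$. Use $\alpha_t=\beta_t=\gamma/n_j$ in each generation $j\in\mathcal J$, and zero step sizes otherwise. Draw $j$ uniformly from $\mathcal J$ and then $\tau$ uniformly from generation $j$. Then

$$\mathbb E\|\nabla f(X^\tau)\|^2\le C\left(\frac{\Delta}{|\mathcal J|}+\zeta+\mathbb E\Big[\varepsilon_\star^\tau+\mathcal U_\tau+\frac1{n_j}\Big]\right).$$

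The proof is in Appendix B.1. Using all generations and exact alignment gives the next result.

**Corollary 1.** Suppose also that $U(n)^2\le p/n$.

- (a) Keep-all, with $T\ge(l+1)^2$, achieves
$$\mathbb E\|\nabla f(X^\tau)\|^2\le C\Big(\frac{1+\Delta+p}{\log T}+\mathbb E\varepsilon_\star^\tau\Big).$$
- (b) Reset, with $T=l^2$ and $\alpha_t=\beta_t=\gamma/\sqrt T$, achieves
$$\mathbb E\|\nabla f(X^\tau)\|^2\le C\Big(\frac{1+\Delta+p}{\sqrt T}+\mathbb E\varepsilon_\star^\tau\Big).$$

Part (b) has the rate and the approximation term stated by Nair et al. It needs only $\sqrt T$ alignments and stores only $\sqrt T$ rounds of data. If $U(n)^2=\mathcal O(\log n/n)$, the same proof keeps the order in (a) and loses a logarithm in (b).

### 4.2 A Matching Lower Bound for Every Learnable Class

Call $\mathcal A$ *admissible* if $k\ge4$, the class satisfies Assumptions 1(c) and 2, and it contains every constant field of norm at most 1. A *problem* consists of the data, the client map and the server loss.

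**Theorem 2 (Generations Limit the Rate).** Fix any admissible class, any retention rule satisfying Assumption 3, any $T,m,K,Q$, and any step-size cap $\bar\alpha\ge2$. There is a problem with the following properties.

- It satisfies Assumption 1(a,b) with an absolute constant, and all clients have the same data.
- The objective is convex, $\Delta\le1$, and $\varepsilon_\star^t\equiv0$.
- For every sufficiently large $B$, with probability at least $0.99$, every step-size sequence with $0\le\alpha_t\le\bar\alpha$ gives
$$\min_{t\le T}\|\nabla f(X^t)\|^2\ge\frac{1}{600\,\bar\alpha^2N}.$$

Both parts of Corollary 1 are therefore tight in $T$, in the worst case over problems and batch sizes. Two further consequences follow.

- Every generation begins with an alignment, so the rate $\mathcal O(1/\sqrt T)$ requires $\Omega(\sqrt T)$ alignments.
- Lazy FSL-SAGE has $N\le1+\log_2T'$, so its worst-case gap is $\Omega(1/\log T')$.

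The proof, in Appendix B.2, scatters the examples so that the server can tell how far each activation has moved, while the auxiliary class cannot. The targets have a component that is orthogonal to the client's direction of motion while they are fresh. As the client moves on, that direction turns, and the same component pulls the client back.

### 4.3 Non-Convergence with the Published Step Sizes

Corollary 1(a) uses step sizes that shrink geometrically from one complete generation to the next. Nair et al. use step sizes of order $1/\sqrt T$ throughout, and these can do worse.

**Theorem 3 (Non-Convergence).** Fix any admissible class, any $m,K,Q,l,B$, and any $c_1,c_2>0$. Run keep-all with $\alpha_t=c_1/\sqrt T$ and $\beta_t=c_2/\sqrt T$.

There is a convex function $f$ on $\mathbb R^2$ with $\Delta\le51$, and for each $T$ a problem with objective $f$ and $\varepsilon_\star^t\equiv0$, such that

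$$\Pr\Big[\min_{t\le T}\|\nabla f(X^t)\|^2\ge\frac{c_1}{250\,c_2}\Big]\to1\qquad(T\to\infty).$$

These problems satisfy Assumption 1(a,b) with a constant depending only on $c_1/c_2$.

Here the cause is relabeling. The server follows the client, so the old activations lag behind the server. Their new targets tell the client to advance, and the server follows again.

Consequently, the $\mathcal O(1/\sqrt T)$ theorem of Nair et al. fails if its learnability assumption is read as a property of the class on i.i.d. data. If it is read as a direct hypothesis about the aligned models along the run, then it does not follow from that property.

### 4.4 Uniformly Accurate Auxiliary Models

If $\mathcal A$ contains the server's own gradient field for every $w$, old data are harmless. A keep-all minimizer then has zero loss, so it is also a minimizer for the reset rule, and Corollary 1(b) applies.

We next quantify how this protection degrades. Call $\mathcal A$ *$\delta$-accurate* if for every $w$ some $a\in\mathcal A$ satisfies $\sup_{z,y}\|a(z,y)-g(w;z,y)\|\le\delta$. In particular, $\varepsilon_\star^t\le\delta^2$.

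**Theorem 4 (Uniform Accuracy).** Consider keep-all with $l=1$, and let $T^{-1/5}\le\delta\le1/(40\sqrt{\ln T})$.

- (a) Let Assumptions 1 and 2 hold with $U(n)^2\le T^{1/10}/n$, and let $\mathcal A$ be $\delta$-accurate. Suitable step sizes $\alpha_t=\beta_t\le1$ give
$$\mathbb E\|\nabla f(X^\tau)\|^2\le C(1+\Delta)\frac{\delta}{\sqrt{\ln T}}.$$
- (b) There is a noiseless problem with $m=K=Q=1$ and $\Delta\le1$, and a $\delta$-accurate class of at most $T$ models, that satisfy Assumption 1 with an absolute constant. On this problem, every sequence $\alpha_t=\beta_t\in[0,1]$ gives
$$\min_{t\le T}\|\nabla f(X^t)\|^2\ge\frac{\delta}{80\sqrt{\ln T}}.$$

Keeping all data can thus replace the approximation error $\delta^2$ by nearly its square root.

## 5. Conclusion

The worst-case progress of FSL-SAGE is governed by how often its alignment set is renewed. Keeping everything permits only logarithmically many renewals, and no admissible architecture avoids this limit. Resetting the set every $\sqrt T$ rounds gives the intended rate with less storage and fewer alignments.

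These are worst-case results. Theorems 2 and 3 use large, widely scattered datasets, and Theorem 4(b) uses a constructed class. How strongly the effect appears in trained networks remains an empirical question.

## Appendix A. Notation

The letter $C$ denotes constants depending only on $L$. We write $\operatorname{clip}(u,a,b)=\min\{b,\max\{a,u\}\}$. The Huber function $\psi$ is defined by $\psi(0)=0$ and $\psi'(u)=\operatorname{clip}(u,-1,1)$. Suprema over $\mathcal A$ and choices of minimizers are assumed measurable.

## Appendix B. Proofs

### B.1 Proof of Theorem 1 and Corollary 1

The lemmas stated in this appendix are proved in B.5.

**Lemma 1 (Generations).** Under Assumption 3, $\Pi(t,s)$ is nonincreasing in $t$, and each $t_j$ with $j\ge1$ is an alignment round. For $t$ in generation $j\ge1$,

$$\Pi(t,t_j)>1/2,\qquad \pi_t[j']\le2^{1-(j-j')}\quad(0\le j'\le j).$$

Write $\eta_t=\alpha_t=\beta_t$, and take $\gamma\le1$. By Assumption 1, the per-example quantities $J^\top a$, $J^\top g$, $\nabla_wh$ and $\|a-g\|$ are bounded by $C$ and are $C$-Lipschitz in $X$, uniformly in $a$.

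**1. Descent.** All iterates of round $t$ lie within $C\eta_t$ of $X^t$. Evaluating every update at $X^t$ therefore gives

$$X^{t+1}=X^t-\eta_t\big(\nabla f(X^t)+e_t+\nu_t+b_t\big).\tag{2}$$

Here $\|b_t\|\le C\eta_t$, and the batch noise $\nu_t$ is a martingale difference bounded by $C$. The auxiliary bias $e_t=\big(\frac1m\sum_i\mathbb E_{D_i}J^\top(a_i-g),\,0\big)$ satisfies

$$\|e_t\|^2\le\frac{L^2}{m}\sum_i\mathcal L_i(a_i;X^t).\tag{3}$$

Since $f$ is $C$-smooth,

$$\mathbb Ef(X^{t+1})\le\mathbb Ef(X^t)-\frac{\eta_t}2\mathbb E\|\nabla f(X^t)\|^2+\frac{\eta_t}2\mathbb E\|e_t\|^2+C\eta_t^2 .$$

Let $G_j$ and $E_j$ be the averages of $\mathbb E\|\nabla f(X^t)\|^2$ and $\mathbb E\|e_t\|^2$ over generation $j$. Let $G$, $E$ and $H$ be the sums of $G_j$, $E_j$ and $1/n_j$ over $\mathcal J$. Summing over rounds gives

$$G\le2\Delta/\gamma+E+CH.\tag{4}$$

**2. Movement.** Let $d_j^2$ be the largest mean squared displacement, from the start of generation $j$, of any iterate in that generation. This includes local iterates and the endpoint.

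For $j\notin\mathcal J$ we have $d_j=0$. For $j\in\mathcal J$ the step sizes sum to $\gamma$. Applying Cauchy–Schwarz to (2) and using the orthogonality of the $\nu_t$ gives

$$d_j^2\le C\gamma^2(G_j+E_j+1/n_j).\tag{5}$$

Two iterates from generations $j'\le j$ have mean squared distance at most $4(d_{j'}+\dots+d_j)^2$. By Lemma 1 and Cauchy–Schwarz, for $t$ in generation $j$,

$$\sum_{j'\le j}\pi_t[j'](d_{j'}+\dots+d_j)^2\le CS_j,\qquad S_j:=\sum_{j'\le j}(2/3)^{j-j'}d_{j'}^2.\tag{6}$$

**3. Alignment error.** Fix a client $i$ and a round $t$ in generation $j$. By Lemma 1, the alignment in force took place in generation $j$. Let $\hat{\mathcal L}_i$ be its objective. Call two functions of $a$ *$W$-close* if, for all $a$ simultaneously, each is at most twice the other plus $W$. We make three comparisons.

(i) Let $\hat{\mathcal L}_{i,j'}$ be the normalized weighted loss on the stored examples of generation $j'$, with activations and targets recomputed at $X^{t_{j'}}$. By Lipschitz continuity and (6), $\hat{\mathcal L}_i$ and $\sum_{j'}\pi_t[j']\hat{\mathcal L}_{i,j'}$ are $W$-close with $\mathbb EW\le CS_j$.

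(ii) The raw examples of generation $j'$ are i.i.d. and independent of $X^{t_{j'}}$. Their normalized weights are deterministic and at most $1/n_{t,j'}$. Such a weight vector is a convex combination of uniform distributions on subsets of size $n_{t,j'}$. Apply Assumption 2 to each subset and average. This shows that $\hat{\mathcal L}_{i,j'}$ and $\mathcal L_i(\cdot;X^{t_{j'}})$ are $W$-close with $\mathbb EW\le2U(n_{t,j'})^2$.

(iii) By Lipschitz continuity and (6), $\sum_{j'}\pi_t[j']\mathcal L_i(\cdot;X^{t_{j'}})$ and $\mathcal L_i(\cdot;X^t)$ are $W$-close with $\mathbb EW\le CS_j$.

Chaining these comparisons, each of $\hat{\mathcal L}_i$ and $\mathcal L_i(\cdot;X^t)$ is at most 8 times the other plus $W$, where $\mathbb EW\le C(S_j+\mathcal U_t)$. Since $a_i$ is a $\zeta$-approximate minimizer,

$$\mathcal L_i(a_i;X^t)\le64\inf_a\mathcal L_i(a;X^t)+8\zeta+9W.\tag{7}$$

**4. Closing the loop.** We have $\sum_jS_j\le3\sum_jd_j^2$. Hence (3), (5) and (7) give

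$$E\le C|\mathcal J|\big(\zeta+\mathbb E[\varepsilon_\star^\tau+\mathcal U_\tau]\big)+C\gamma^2(G+E+H).$$

Choose $\gamma$ so that $C\gamma^2\le1/4$. Then

$$E\le C|\mathcal J|\big(\zeta+\mathbb E[\varepsilon_\star^\tau+\mathcal U_\tau]\big)+(G+H)/3.$$

Substituting in (4) and dividing by $|\mathcal J|$ proves Theorem 1.

**5. The corollary.** If $\pi_t$ is uniform on $n$ rounds that meet $r$ generations, then

$$\mathcal U_t\le rp/n.\tag{8}$$

For keep-all, $t_{j+1}$ is the first alignment round that is at least $2t_j$. Hence $2^{j-1}\le t_j\le2^{j-1}(l+1)-l$, and so $N\ge\log_2(T/(l+1))\ge\frac12\log_2T$. Moreover, $n_j\ge2^{j-1}$ for $j<N$, and $\mathcal U_t\le p(j+1)2^{1-j}$ in generation $j$. Both $1/n_j$ and this bound are summable in $j$, which proves (a).

For reset, $N=n_j=l$. We have $\mathcal U_t\le p$ in generation 1 and $\mathcal U_t\le p/l$ afterwards, which proves (b). ∎

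### B.2 Proof of Theorem 2

A *core problem* consists of a curve $c:\mathbb R\to\mathbb R^3$ and a function $h_0(w,u)$ on $\mathbb R\times\mathbb R^3$. We require that $\|c'\|,\|c''\|\le2$, that $\nabla h_0$ is bounded and Lipschitz, and that $\|\nabla_uh_0\|\le1$.

We write $z=(z_0,u)$ and regard $\mathbb R^3$ as the $u$-subspace of $\mathbb R^k$. Any further coordinates are zero on the data and are ignored by the server. All examples have the same label, which we omit.

**Lemma 2 (Scattering).** Fix an admissible class, a core problem and $R,\vartheta>0$. There are a finite dataset $D\subset\mathbb R^k$ and a server loss $h$ such that the following hold for the client map $z(x;\xi)=\xi+c(x)$.

- (a) For all $\xi\in D$, we have $h(w;z(x;\xi))=h_0(w,c(x))$ and $g(w;z(x;\xi))=\nabla_uh_0(w,c(x))$. In particular, $\varepsilon_\star^t\equiv0$.
- (b) The bound and Lipschitz constant of $\nabla h$ depend only on those of $\nabla h_0$.
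- (c) For each $a\in\mathcal A$ there is a vector $\mu_a$ with $\|\mu_a\|\le L$ such that
$$\Big\|\operatorname*{mean}_{\xi\in D}a(\xi+u)-\mu_a\Big\|\le\vartheta\qquad\text{whenever }\|u\|\le R.$$

**Lemma 3 (Alignment Returns the Mean Target).** Partition an alignment set into groups $b$ with weights $\omega_b$. Suppose that all targets have norm at most 1, and that targets within a group differ by at most $s$. Let $\bar g$ be the mean target. If $a$ has no larger loss than the constant field $\bar g$, then

$$\|\mu_a-\bar g\|\le d+2\sqrt{d+Ls},\qquad d:=\sum_b\omega_b\big\|\operatorname{mean}_ba-\mu_a\big\|.$$

This is the only property of the alignment solver used in Theorems 2 and 3.

**1. The problem.** Put $\kappa=1/\bar\alpha$ and $\epsilon^2=1/(600N)$. Define $\phi$ by $\inf\phi=0$ and

$$\phi'(v)=\operatorname{clip}(v-3N\epsilon-\epsilon,-\epsilon,0).$$

Apply Lemma 2 to

$$c(x)=(\cos x,\sin x,x),\qquad h_0(w,u)=\kappa\big[e^{(1-u_1^2-u_2^2)/2}+\phi(u_3)\big].$$

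Take $x^0=0$ and $R=1+2L\bar\alpha T$, which covers every reachable point. The objective $f=\kappa(1+\phi(x))$ is convex, with initial gap at most $3N\epsilon^2+\epsilon^2/2\le1$. Its gradient has norm $\kappa\epsilon$ wherever $x\le3N\epsilon$. It therefore suffices to keep all iterates in this half-line.

**2. The client recursion.** For large $B$, with probability at least $0.99$, every batch has empirical law within total variation $\vartheta/(2L)$ of the uniform law on $D$. We work on this event.

Every batch mean of every $a$ is then within $2\vartheta$ of $\mu_a$. Apply Lemma 3 with the uploaded batches as groups and $s=0$. It shows that the aligned model's mean output on any batch is within $4\vartheta+2\sqrt{2\vartheta}$ of $\bar g$.

A batch uploaded at $x_b\le3N\epsilon$ has target $-\kappa(\cos x_b,\sin x_b,\epsilon)$. The inner product of this target with $c'(x)$ is $\kappa(\sin(x-x_b)-\epsilon)$. Put $\theta=\kappa\alpha_t/K\in[0,1]$. While all stored $x_b$ lie in the half-line, a local step is

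$$x\leftarrow(1-\theta)x+\theta\Big(\epsilon+\sum_b\omega_bx_b+\rho\Big),\qquad|\rho|\le\epsilon^3+\frac16\sum_b\omega_b|x-x_b|^3.\tag{9}$$

Here we used $|v-\sin v|\le|v|^3/6$, and chose $\vartheta$ so that $\sqrt2(4\vartheta+2\sqrt{2\vartheta})\le\kappa\epsilon^3$.

**3. A linear comparison sequence.** Starting from zero, and using the same step sizes and weights, define

$$Y\leftarrow(1-\theta)Y+\theta(1+\bar Y_t),\qquad\bar Y_t=\sum_b\omega_bY_b .$$

We claim that $Y$ is nondecreasing and that $Y\le1+\bar Y_t$ throughout round $t$. If the inequality holds before a step, the step preserves it and does not decrease $Y$. Between rounds, Lemma 1 says that the weights shift toward later data. Since $Y$ has been nondecreasing so far, $\bar Y_{t+1}\ge\bar Y_t$. This proves the claim.

Let $Y^{(j)}$ be the value at the start of generation $j$. For $t$ in that generation, put $\Pi=\Pi(t,t_j)>1/2$. Then

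$$Y\le1+\bar Y_t\le1+\Pi Y^{(j)}+(1-\Pi)Y,$$

so $Y\le Y^{(j)}+2$. Thus $Y\le2N$ always. Also, $0\le Y-Y_b\le2(r+1)$ for a batch that is $r$ generations old.

**4. Comparison.** We show by induction over local steps that every client satisfies

$$|x-\epsilon Y|\le300\epsilon^3Y.\tag{10}$$

Suppose that (10) has held so far. Then $|x-\epsilon Y|\le600N\epsilon^3=\epsilon$, so all iterates so far are at most $(2N+1)\epsilon\le3N\epsilon$, and (9) applies. A batch that is $r$ generations old has $|x-x_b|\le2\epsilon(r+2)$. By Lemma 1,

$$|\rho|\le\epsilon^3+\frac16\sum_{r\ge0}2^{1-r}\,8\epsilon^3(r+2)^3=273\,\epsilon^3 .$$

After the step, the left side of (10) is therefore at most

$$300\epsilon^3\big[(1-\theta)Y+\theta(\bar Y_t+1)\big],$$

which is the new right side. Averaging the clients also preserves (10). Hence $\|\nabla f(X^t)\|^2=\kappa^2\epsilon^2$ for all $t\le T$. ∎

### B.3 Proof of Theorem 3

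**1. The problem.** Put $\lambda^2=8c_1/c_2$. Define $\phi$ by $\inf\phi=0$ and $\phi'(x)=\operatorname{clip}(x-102,-1,0)$. Apply Lemma 2 to

$$c(x)=(x,0,0),\qquad h_0(w,u)=\tfrac12\big[\psi(u_1-\lambda w)+\phi(u_1)\big],$$

with $\vartheta=10^{-5}$ and $R=2c_1L\sqrt T$.

Write $v=x-\lambda w$, and start from $x=0$ and $v=1/8$. The objective $f=\frac12[\psi(v)+\phi(x)]$ is convex, with initial gap below 51. It suffices to prove that $v\ge1/21$ in every round, because then

$$|\partial_wf|^2\ge\frac{\lambda^2}{42^2}\ge\frac{c_1}{250c_2}.$$

**2. Blocks.** Divide rounds $1,2,\dots$ into blocks $n=0,1,\dots$ of $q=\lceil T^{1/4}\rceil$ rounds, and extend the run to complete the last block. Put $\theta=qc_1/(2\sqrt T)$ and $n_0=\lceil T^{1/8}\rceil$.

Let $x_n,v_n$ be the values at the start of block $n$. Iterates move by $\mathcal O(\theta)$ within a block, and $n_0\theta\to0$. Hence $x_n=o(1)$ and $v_n=1/8+o(1)$ for $n\le n_0$. All $o(1)$ terms below are uniform in $n$.

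With probability tending to one, the following two statements hold for every client and block.

- For all $a$, the mean of $a(\xi+c(x_n))$ over the examples uploaded in block $n$ is within $\vartheta$ of its mean over $D$. Indeed, given the past, the supremum of the deviation has expectation $o(1)$ by (12) below. McDiarmid's inequality bounds the failure probability by $e^{-\Omega(q)}$.
- The client's batch noise in the $u_1$-coordinate of $a_i(\xi+c(x_n))$, averaged over the block, is at most $\vartheta$ in absolute value. Indeed, the model in force is chosen before each batch is drawn. Azuma's inequality bounds the failure probability by $e^{-\Omega(q)}$.

We work on this event.

**3. Block dynamics.** Let $n\ge n_0$. Any alignment in force during block $n$ contains blocks $0,\dots,n-2$, and its remaining entries have total weight $o(1)$. Apply Lemma 3 with these blocks as groups and the remaining entries as singletons. Then $d\le2\vartheta+o(1)$ and $s=o(1)$.

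The $u_1$-coordinate of the mean target is $-P_n/2+o(1)$, where

$$P_n=\frac1n\sum_{r<n}\big[-\psi'(x_r-x_n+v_n)-\phi'(x_r)\big]\le2 .$$

Since $2(4\vartheta+2\sqrt{2\vartheta})<0.02$, for large $T$ there are numbers $p_n$ with $|p_n-P_n|\le0.02$ such that

$$x_{n+1}=x_n+\theta p_n,\qquad v_{n+1}=v_n+\theta\big(p_n-8\psi'(v_n)+o(1)\big).\tag{11}$$

**4. Induction.** We show that $v_n\in[1/20,1/3]$ and $p_n\in[1/2,5/2]$ for all $n\ge n_0$. The first statement holds at $n_0$. Assume that it holds at $n$, and that the second holds from $n_0$ to $n-1$.

Then $x_r\le x_n+o(1)$ for all $r<n$, so every summand of $P_n$ is at least $-1/3-o(1)$. The summand is at least $2/3-o(1)$ if $x_r\le101$, and at least 1 if $x_r\le x_n-2$. Call the remaining indices *bad*.

A bad index has $r\ge n_0$ and $(n-r)\theta/2\le x_n-x_r<2$, so there are fewer than $4/\theta$ bad indices. If there is one, then $101<x_r\le1+\frac52\theta n$, so $n>40/\theta$. At most a tenth of the indices are therefore bad. This gives

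$$P_n\ge\tfrac23-\tfrac1{10}-o(1),$$

and hence $p_n\in[1/2,5/2]$.

By (11), $v_{n+1}$ is a convex combination of $v_n$ and $(p_n+o(1))/8$. Both lie in $[1/20,1/3]$, which completes the induction. Within a block $v$ changes by $o(1)$, so $v\ge1/21$ throughout. ∎

### B.4 Proof of Theorem 4

**(a)** Put $q=\delta\sqrt{\ln T}\le1/40$. Let $\pi'_t$ be uniform on the last $\lceil qt\rceil$ rounds. This rule satisfies Assumption 3 by Lemma 4.

A keep-all minimizer has loss at most $\delta^2$, so its loss under $\pi_t'$ is at most $\delta^2/q$. The keep-all run is therefore also a run of the rule $\pi'$ with $\zeta=\delta^2/q=\delta/\sqrt{\ln T}$.

The complete generations of $\pi'$ have length $n_j=\lceil qt_j/(2-q)\rceil$. Let $\mathcal J$ consist of the generations that start in $[\sqrt T,T]$. For these, $t_{j+1}\le(1+2q)t_j$, so $|\mathcal J|\ge(\ln T)/(8q)$.

All of them except possibly the last have length at least $q\sqrt T/2$. Their windows have length at least $q\sqrt T$ and meet $\mathcal O(1)$ generations. By (8),

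$$\mathbb E\Big[\mathcal U_\tau+\frac1{n_j}\Big]\le\frac{CT^{1/10}}{q\sqrt T}+\frac1{|\mathcal J|}\le\frac{C\delta}{\sqrt{\ln T}},$$

where we used $\delta^2\ge T^{-2/5}$. Finally, $\varepsilon_\star^t\le\delta^2\le\zeta$. Theorem 1 now gives the claim.

**(b) 1. The problem.** Set

$$\delta_0=\frac\delta2,\quad\epsilon^2=\frac{\delta_0}{20\sqrt{\ln T}},\quad\lambda=\frac{\delta_0}\epsilon\le\frac12,\quad M=\Big\lceil\frac{8\ln T}{\lambda^2}\Big\rceil+1,\quad s_j=10j\epsilon .$$

Let $\phi'(x)=\operatorname{clip}(x-s_M-\epsilon,-\epsilon,0)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-2,2]$ and vanishes outside $[-3,3]$.

There is one example, with $z(x)=(x,0,\dots,0)\in\mathbb R^{M+1}$. The run starts at $x=w=0$, and

$$h(w;z)=\phi(z_0)+\delta_0^2\,\psi\Big(\frac{w-\lambda z_0}{\delta_0}\Big)+\delta_0^2\sum_{j=1}^M\chi\Big(\frac w{\delta_0}-10j\Big)\tanh\frac{z_j}{\delta_0}.$$

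The summands have disjoint supports in $w$, so Assumption 1(b) holds with an absolute constant. The initial gap is at most $11M\epsilon^2\le110\epsilon^4\ln T/\delta_0^2<1$.

With $e_0,\dots,e_M$ the standard basis, the class consists of the gradient fields

$$a^{(0)}=\phi'(z_0)e_0,\qquad a^{(j)}=a^{(0)}+\operatorname{clip}(z_0-s_j+\epsilon,0,\epsilon)\,e_0+\delta_0e_j\quad(1\le j\le M).$$

It has $M+1\le T$ members. It is $\delta$-accurate because $\|a^{(0)}-g\|\le\delta_0\sqrt{1+\lambda^2}\le\delta$ everywhere.

**2. The server tracks the client.** Write $\eta_t=\alpha_t=\beta_t$ and $v=w/\lambda$. While $x\le s_M$, every model moves the client by an amount in $[0,\eta_t\epsilon]$. While $|x-v|\le\epsilon$, the server step is $v\leftarrow v+\eta_t(x-v)$. By induction, $x$ is nondecreasing and $0\le x-v\le\epsilon$.

**3. Each $s_j$ delays the client.** Let $r_j$ be the first round in which $x>s_j-\epsilon$. At that round $x\le s_j$.

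Consider a round $t$ with $x^t\in(s_j-\epsilon,s_j]$. Then $w/\delta_0-10j=(v-s_j)/\epsilon\in[-2,0]$. So, apart from coordinate 0, every target equals $\delta_0e_j$. Every model other than $a^{(j)}$ therefore has loss at least $\delta_0^2$, whereas

$$\hat{\mathcal L}(a^{(j)})\le2\epsilon^2\,\frac{t-r_j}t+2\lambda^2\delta_0^2 .$$

Thus $a^{(j)}$ is the unique minimizer while $(t-r_j)/t<\lambda^2/4$. Its update is $x\leftarrow x+\eta_t(s_j-x)$, which does not pass $s_j$. It follows that $r_{j+1}>(1+\lambda^2/4)r_j$, and hence

$$r_M>e^{\lambda^2(M-1)/8}\ge T.$$

Throughout the run, therefore, $\phi'(x)=-\epsilon$ and $|\partial_xf|\ge\epsilon-\lambda\delta_0\ge3\epsilon/4$. Squaring proves the claim. ∎

### B.5 Proofs of Lemmas 1–3 and Additional Lemmas

**Proof of Lemma 1.** Monotonicity follows from Assumption 3 and $\Pi\le1$. The bound $\Pi(t,t_j)>1/2$ follows from the definition of $t_{j+1}$. The value $\Pi(\cdot,t_j)$ changes at round $t_{j+1}$, so that round is an alignment round.

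The last bound is trivial for $j'=j$. For $j'<j$, Assumption 3 gives

$$\pi_t[j']\le\Pi(t,t_{j'+1})\le\prod_{r=j'+1}^{j-1}\Pi(t_{r+1},t_r)\le2^{1-(j-j')}.\qquad∎$$

**Proof of Lemma 2.** For a coordinate vector $e$, we have $4\langle a,e\rangle=\|a+e\|^2-\|a-e\|^2$. Applying Assumption 2 with the constant targets $\pm e$ gives, for every law $P$ of $z$,

$$\mathbb E\sup_a\|P_na-Pa\|\le2kL\,U(n).\tag{12}$$

Let $P$ be uniform on $[0,S_0]\times[0,S]^3$ with $S=18LR/\vartheta$, and put $\mu_a=Pa$. A shift by $\|u\|\le R$ changes $P$ by at most $3R/S$ in total variation. It therefore changes the mean of $a$ by at most $\vartheta/3$.

Take a finite $\vartheta/(3L)$-net of the ball $\|u\|\le R$. Let $D$ consist of $n$ independent draws $(\sigma_r,v_r)$ from $P$. By (12) and Markov's inequality, for large $n$ the following holds with probability at least $3/4$: at every net point, the sampling error is at most $\vartheta/3$ for all $a$. The required $n$ does not depend on $S_0$. Lipschitz continuity of $a$ now gives (c).

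Next choose $S_0$ so large that, with probability at least $3/4$, the $\sigma_r$ are pairwise at least $10(S+1)$ apart. Fix a dataset with both properties.

Piecewise cubic interpolation gives a map $V:\mathbb R\to\mathbb R^3$ with $V(\sigma_r)=v_r$ and $V'(\sigma_r)=0$, whose derivative is bounded by 1 and is 1-Lipschitz. Set

$$h(w;z_0,u)=h_0(w,u-V(z_0)).$$

The chain rule gives (a) and (b). All current targets equal one vector of norm at most 1, so a constant field fits them exactly. ∎

**Proof of Lemma 3.** Let $\hat{\mathbb E}$ denote the weighted mean over the alignment set. Expand $\hat{\mathbb E}\|a-g\|^2\le\hat{\mathbb E}\|\bar g-g\|^2$ and use $\hat{\mathbb E}(g-\bar g)=0$. This gives

$$\hat{\mathbb E}\|a-\bar g\|^2\le2\hat{\mathbb E}\langle a-\bar g,g-\bar g\rangle=2\hat{\mathbb E}\langle a-\mu_a,g-\bar g\rangle .$$

Replace each target by a fixed target $g_b$ from its group. This changes the last expectation by at most $2Ls$, and leaves

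$$\sum_b\omega_b\langle\operatorname{mean}_ba-\mu_a,\;g_b-\bar g\rangle\le2d.$$

Hence $\|\hat{\mathbb E}a-\bar g\|\le2\sqrt{d+Ls}$. Since $\|\hat{\mathbb E}a-\mu_a\|\le d$, the lemma follows. ∎

**Lemma 4 (Common Retention Rules).** Fix weights $\omega_s>0$. Suppose that at each alignment round $t$ we have $\pi_t(s)\propto\omega_s$ on $\sigma_t\le s<t$, and zero elsewhere, where $\sigma_t$ is nondecreasing. Then Assumption 3 holds.

*Proof.* Keep $\sigma_t$ constant between alignments. If there is no alignment in $(s,t]$, then $\pi_t=\pi_s$ and $\Pi(t,s)=1$, so the inequality holds. It also holds if $\Pi(t,r)=0$. Otherwise,

$$\frac{\Pi(t,r)}{\Pi(t,s)}=\frac{\sum_{\sigma_t\le u<r}\omega_u}{\sum_{\sigma_t\le u<s}\omega_u}.$$

Extend both sums down to $\sigma_s$. Then restrict both to rounds before the last alignment at or before $s$. Neither operation decreases the ratio, and the result is $\Pi(s,r)$. ∎

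**Lemma 5 (Finite Classes).** A finite class bounded by $L$ satisfies Assumption 2 with $U(n)^2=4L^2(1+\ln(2|\mathcal A|))/n$.

*Proof.* The variable $\|a-g\|^2/(4L^2)$ lies in $[0,1]$, and the Bernoulli relative entropy satisfies $\mathrm{kl}(u\|v)\ge(\sqrt u-\sqrt v)^2$. By the Chernoff–Hoeffding bound, the deviation in Assumption 2 exceeds $s$ for a fixed $a$ with probability at most $2e^{-ns^2/(4L^2)}$. Take a union bound over $\mathcal A$ and integrate. ∎
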